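# Tight Bounds for Sanitizing Large-Scale Datasets Against Adaptive Attackers

Claude

*Autonomous unpublished manuscript*

**Abstract**—A publisher who can label only part of a corpus will leave some identifiers in it. Li, Vorobeychik, Li, and Malin bounded how many of these are found by an attacker who trains one classifier and then inspects $B$ entities. We solve this game, up to logarithmic factors, for a much larger class of attackers. They may react arbitrarily to the release, hold $\ell$ nats of side information, and inspect in $R$ adaptive rounds. Suppose that a fraction $\alpha$ of the data is sensitive, and that the publisher labels a fraction $\rho$ and suppresses a fraction $\beta$, where $\rho\le\beta\le1/10$. For fixed $R$ and $\ell\ge\ln n$, the minimax number of identifiers found among $n$ entities is
$$\widetilde\Theta\Big(\min\Big\{B,\ \alpha n,\ \Big(\frac{\alpha B}{\beta}+\frac{\ell}{\rho}\Big)\rho^{-(R-1)}\Big\}\Big).$$
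Thus each extra round is worth a factor $1/\rho$ to the attacker. For one round, we also reduce the bound on the attacker's advantage over random inspection from linear to logarithmic, apart from an additive sampling term.

**Index Terms**—Data sanitization, game theory, adaptivity, finite sample bounds

## 1 INTRODUCTION

Clinical notes, email, and court records contain identifiers at unknown positions. A publisher typically annotates a small sample and uses it to decide what to suppress. Some identifiers survive, and the question is how many of them a recipient with limited time can find.

Li et al. [1] posed this question as a game. Their attacker picks the most accurate classifier in a known class and inspects $B$ entities, predicted positives first. Their publisher loses $L$ per leaked identifier and $C$ per needlessly suppressed entity, and removes predicted positives until this stops paying. At any such local optimum, the attacker's true and false positive counts satisfy $TP\le(C/L)FP$ [1, Theorem 2]. Under further conditions on the budget and the classifier, the attacker beats random inspection by a factor of at most $((1-\alpha)n+1)/(1+L/C)$ [1, Theorem 4]. The finite sample versions [1, Theorems 5 and 6] assume four additional inequalities among the entries of the confusion matrices.

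This analysis leaves three issues open. The bound on the advantage grows linearly with the corpus. There is no lower bound to compare it with. Finally, the attacker never uses the outcome of one inspection to choose the next.

We address all three. Our main result determines the value of the game against $R$-round attackers, up to logarithmic factors for each fixed $R$. It has two parts: *a)* a publisher who labels a uniform sample achieves the bound in the abstract on every data set (Theorem 1), and *b)* no publisher does substantially better, even one who chooses what to label adaptively (Theorem 4).

For one round, which includes the attacker of [1], the upper bound is
$$\Big(\sqrt{\alpha B/\beta}+\sqrt{(\ell+2)/\rho}\Big)^2 .$$
It holds for every budget and assumes nothing about confusion matrices. We also bound the one-round advantage over random inspection by $O(\beta^{-1}\ln(e+\alpha B/\beta))$, plus a sampling term (Theorem 2). An iterative algorithm matches Theorem 1 up to further logarithms (Theorem 3).

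## 2 RELATED WORK

### Attacks on Sanitized Text

The closest work is [1], whose threat model and idea of simulating the attacker we adopt. M. Li et al. [2] study how much data a publisher should annotate. Carrell et al. [3] demonstrate an attacker who trains on the release itself, and Staab et al. [4] anonymize text using feedback from a simulated attacker. We know of no earlier minimax bounds for attackers who inspect adaptively.

### Multi-Group Learning

If classifiers are viewed as groups, and "publish" and "suppress" as predictions, then approximate local optimality follows from a multi-group learning guarantee. Near-optimal sample bounds for that problem are due to Tosh and Hsu [5] and, with oracle efficiency, to Okoroafor [6]. Zhang et al. [7] add noise to stabilize a greedy learner. We therefore claim no new rate for a fixed family of classifiers (Corollary 1).

In those results the groups are fixed before the learner acts. The sets inspected by our attackers depend on both the learner's output and the true labels, so those results do not cover them.

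### Tools from Privacy and Complexity

Our samplers are exponential mechanisms [8], and the use of their stability for generalization follows Dwork et al. [9]. Appendix B adapts an argument of Gupta et al. [10], also used in [11]: a record stops affecting a greedy process once it is covered.

Pointer chasing is a standard way to separate numbers of rounds [12]. Our lower bound combines it with list decoding from erasures [13] and secret sharing from random linear codes [14]. We prove the coding facts that we need.

## 3 MODEL

A publisher who simulates attacks on a labeled sample can overfit. The release may look clean on the sample and still contain dense pockets of identifiers, which a reactive attacker can seek out. We avoid this by drawing the whole sequence of redactions at random, so that no single label has much influence.

Let $X$ be a set of $n\ge4$ entities. An unknown set $S\subseteq X$ with $|S|\le\alpha n$ is sensitive, and $s(I)=|S\cap I|$. Throughout, $0<\alpha\le1$, $0<\rho,\beta<1$, and $1\le B\le n$. Table 1 lists the parameters.

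**TABLE 1: Notation**

| Symbol | Meaning |
|---|---|
| $\alpha$ | bound on the sensitive fraction |
| $\rho$, $\beta$ | expected fractions labeled and suppressed |
| $B$, $R$ | attacker's inspection budget and number of rounds |
| $\ell$ | attacker's side information, in nats |
| $P$ | published set |
| $G$ | number of identifiers found |
| $D$ | $\min\{B,\alpha n\}$, the trivial bound on $G$ |

### Threat Model

A *strategy* is a deterministic rule that receives $P$ and runs for $R$ rounds. In each round it names an ordered batch of new entities of $P$ and learns which are sensitive. A batch may depend arbitrarily on $X$, $P$, and earlier answers. Whatever the answers, at most $B$ entities are inspected in total.

An *attacker* is a nonempty set $\mathcal A$ of at most $e^\ell$ strategies. Its gain $G$ is the largest number of sensitive entities inspected by any one of them. In other words, the strategy is selected with full knowledge of $S$ and $P$. The utility in [1] is $L\cdot G$.

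The attacker of [1] has $R=1$ and one strategy for each labeling of $X$ by its hypothesis class $\mathcal H$. If $\mathcal H$ has VC dimension $v\le n$, Sauer's lemma allows $\ell=v\ln(en/v)$.

### Data Publisher Model

The publisher knows $X$, $\mathcal A$, and the parameters. It labels entities, possibly adaptively and at random, and outputs $P\subseteq X$. It is *admissible* if, whenever $|S|\le\alpha n$, it labels at most $\rho n$ entities and suppresses at most $\beta n$ entities in expectation. The value of the game is
$$V_R=\max_{\mathcal A}\ \inf_{\text{admissible publishers}}\ \max_{|S|\le\alpha n}\mathbb E\,G .$$
Clearly $V_1\le V_R\le D$.

## 4 A RANDOMIZED ALGORITHM FOR DATA SANITIZATION

A *proposal rule* assigns to each $P\subseteq X$ weights $\pi(I\mid P)\ge0$ on the subsets $I\subseteq P$, with total $\kappa\in(0,1)$. It does not depend on the labels.

A *path* is a finite, possibly empty, sequence $\sigma=(I_1,\dots,I_t)$ with $I_i\subseteq P_{i-1}$, where $P_0=X$ and $P_i=P_{i-1}\setminus I_i$. Write $P_\sigma=P_t$ and $\pi(\sigma)=\prod_i\pi(I_i\mid P_{i-1})$. Then $\sum_\sigma\pi(\sigma)=1/(1-\kappa)$.

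The algorithm also takes a price $b>0$ for suppression and a nondecreasing penalty $\varphi$ with $\varphi(0)=0$.

> **Algorithm 1** PathSanitize$(X,\pi,\varphi,b)$
>
> 1. Label each entity independently with probability $\rho$. Let $Y$ be the set of labeled entities that are sensitive.
> 2. Draw a path with probability
> $$\mu_Y(\sigma)=\pi(\sigma)\,e^{-\varphi(|Y\cap P_\sigma|)-b|X\setminus P_\sigma|}/Z_Y,$$
> where $Z_Y$ is the normalizing constant.
> 3. Publish $P=P_\sigma$.

### Analysis of the Sampled Policy

We first show that the output is nearly locally optimal on the sample, and that it suppresses little.

**Lemma 1.** *For every fixed $Y$,*

1) $\mathbb E\sum_{I\subseteq P}\pi(I\mid P)\,e^{\varphi(|Y\cap P|)-\varphi(|Y\cap(P\setminus I)|)-b|I|}\le1$, *and*

2) $b\,\mathbb E|X\setminus P|\le\varphi(|Y|)+\ln\frac1{1-\kappa}$.

*Proof.* Multiplying the term for $I$ by $\mu_Y(\sigma)$ gives the probability of the path $\sigma$ extended by $I$. Distinct pairs $(\sigma,I)$ give distinct paths, which proves 1).

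The empty path shows that $Z_Y\ge e^{-\varphi(|Y|)}$. Hence $\mathbb E\,e^{b|X\setminus P|}\le e^{\varphi(|Y|)}/(1-\kappa)$, and Jensen's inequality gives 2). □

### Finite Sample Bounds

Next we pass from sample counts to true counts. The number of redaction steps plays no role.

**Lemma 2.** *Let $\varphi(y)=ay$ with $a>0$, and let $\lambda=-\ln(1-\rho+\rho e^{-a})$. Then $\lambda\ge\rho a/(1+a)$, and*
$$W=\sum_{I\subseteq P}\pi(I\mid P)\,e^{\lambda s(I)-b|I|}$$
*satisfies $\mathbb E\,W\le1$.*

*Proof.* First, $\lambda\ge\rho(1-e^{-a})\ge\rho a/(1+a)$.

Fix $\sigma$ and $I\subseteq P_\sigma$, and condition on $Y\setminus I$. As a function of $Y\cap I$, the quantity $\mu_Y(\sigma)e^{a|Y\cap I|}$ is a constant divided by $Z_Y$. It is nondecreasing, because enlarging $Y$ cannot increase $Z_Y$. The function $e^{-a|Y\cap I|}$ is nonincreasing and has mean $e^{-\lambda s(I)}$.

Harris's inequality [15] states that, under a product measure, a nondecreasing and a nonincreasing function have nonpositive covariance. Applying it and then averaging over $Y\setminus I$ gives
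$$e^{\lambda s(I)}\,\mathbb E_Y[\mu_Y(\sigma)]\le\mathbb E_Y\big[\mu_Y(\sigma)e^{a|Y\cap I|}\big].$$
Multiply by $\pi(I\mid P_\sigma)e^{-b|I|}$, sum over $\sigma$ and $I$, and apply part 1) of Lemma 1. □

The publisher simulates an adaptive attacker by guessing the answers to its inspections. Given $P$, draw the following independently:

- a uniform strategy from $\mathcal A$;
- a uniform $j\in\{1,\dots,R\}$;
- a set $Q\subseteq\{1,\dots,B\}$, with probability $B^{-|Q|}(1+1/B)^{-B}$.

Run the strategy on $P$ for $j$ rounds, declaring its $i$th inspection sensitive exactly when $i\in Q$. The *simulation rule* sets $\pi(I\mid P)$ to $\kappa$ times the probability that the set inspected is $I$.

**Lemma 3.** *Run any strategy in $\mathcal A$ on $P$ with the true answers. Let $J_j$ be the set inspected in the first $j$ rounds, and let $g_j=s(J_j)$, with $g_0=0$. Under the simulation rule,*
$$\ln\frac1{\pi(J_j\mid P)}\le\ell+\ln\frac{eR}{\kappa}+g_{j-1}\ln B .$$
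*If $R=1$, the right side can be replaced by $\ell+\ln(1/\kappa)$.*

*Proof.* The simulation produces $J_j$ if it draws this strategy, this $j$, and the positions of the sensitive answers in the first $j-1$ rounds. These events have probabilities at least $e^{-\ell}$, $1/R$, and $B^{-g_{j-1}}/e$. If $R=1$, only the first is needed. □

We can now prove the upper half of the main result.

**Theorem 1.** *For every attacker, Algorithm 1 with suitable parameters is admissible and guarantees*
$$\mathbb E\,G\le2\Big(\frac{\alpha B}{\beta}+\frac{\ell+\ln(4eR)}{\rho}\Big)\sum_{i=0}^{R-1}\Big(\frac{2\ln B}{\rho}\Big)^i. \tag{1}$$
*With probability at least $1-\delta$, $G$ itself obeys this bound with $\ell+\ln(1/\delta)$ in place of $\ell$. Moreover,*
$$V_1\le\Big(\sqrt{\alpha B/\beta}+\sqrt{(\ell+2)/\rho}\Big)^2. \tag{2}$$

*Proof.* Use the simulation rule with $\kappa=1/2$, the penalty $\varphi(y)=ay$, and the price $b=(a\rho\alpha n+\ln2)/(\beta n)$. Since $\mathbb E|Y|\le\rho\alpha n$, part 2) of Lemma 1 gives admissibility.

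If $B>\beta n$, then $G\le\alpha n<\alpha B/\beta$ and we are done. Otherwise $bB\le a\rho\alpha B/\beta+\ln2$. Apply Lemma 3 to the best strategy, and keep only the term $I=J_j$ in $W$. This gives
$$\lambda g_j\le a\rho\frac{\alpha B}{\beta}+\ell+\ln(4eR)+\ln W+g_{j-1}\ln B .$$
Take $a=1$, so that $\lambda\ge\rho/2$, and unroll the recursion up to $g_R=G$. By Lemma 2, $\mathbb E\ln W\le0$ and $\Pr[W>1/\delta]\le\delta$. This proves both forms of (1).

For $R=1$, the term $\ln(4eR)$ can be replaced by $\ln4<2$. Hence
$$\mathbb E\,G\le(1+a)\frac{\alpha B}{\beta}+\Big(1+\frac1a\Big)\frac{\ell+2}{\rho}.$$
Minimizing over $a$ gives (2). □

The same lemmas give a finite sample form of $TP\le(C/L)FP$. It keeps the slope $C/L$ and covers all classifiers at once.

**Corollary 1.** *Suppose that $\mathcal H$ induces at most $e^\ell$ labelings of $X$, and let $a>0$. Algorithm 1 can be run so that it suppresses exactly the predicted positives of a set of classifiers from $\mathcal H$, and so that*
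$$\mathbb E|X\setminus P|\le(1+a)\Big(1+\frac LC\Big)\Big(\alpha n+\frac{\ln2}{a\rho}\Big).$$
*With probability at least $1-\delta$, every $h\in\mathcal H$ then satisfies*
$$TP(h,P)\le\frac CL\,FP(h,P)+\Big(1+\frac CL\Big)\Big(1+\frac1a\Big)\frac{\ell+\ln(2/\delta)}{\rho}.$$

*Proof.* Let $\pi(\cdot\mid P)$ be half the distribution of the positives in $P$ of a uniformly chosen labeling. Take $\varphi(y)=ay$ and $b=\lambda C/(L+C)$. Part 2) of Lemma 1 gives the first bound. When $W\le1/\delta$, every $h$ satisfies $\lambda\,TP\le b(TP+FP)+\ell+\ln(2/\delta)$, which rearranges to the second. □

Now let $U=\min\{B,|P|\}\,s(P)/|P|$ be the expected gain from inspecting $P$ uniformly at random, with $U=0$ if $P$ is empty.

**Theorem 2.** *Let $R=1$ and $\beta n\ge1$. For every attacker, Algorithm 1 with a logarithmic penalty is admissible and guarantees*
$$\mathbb E\,G\le\frac{33}{\beta}\ln\Big(e+\frac{\alpha B}{\beta}\Big)\,\mathbb E\,U+\frac{7(\ell+2\ln(n+1))}{\rho}.$$

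To compare this with [1], note that their greedy algorithm, given all labels, never increases the publisher's loss. It therefore suppresses at most a fraction $\beta=(1+L/C)\alpha$. In these terms, their Theorem 4 bounds the advantage by about $\alpha n/\beta$. Theorem 2 replaces $\alpha n$ by a logarithm and drops the conditions on the budget and the classifier. It uses only a sample of the labels, at the cost of the additive term. It is a guarantee for Algorithm 1, not for every local optimum.

### An Iterative Variant

We do not know how to run Algorithm 1 efficiently. The following variant draws one redaction at a time.

> **Algorithm 2** StepSanitize$(X,\pi,a,b)$
>
> 1. Obtain $Y$ as in Algorithm 1, and set $P\leftarrow X$.
> 2. Give the option *stop* weight $1$, and give each nonempty $I\subseteq P$ weight $\pi(I\mid P)e^{a|Y\cap I|-b|I|}$. Draw an option in proportion to its weight.
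> 3. On *stop*, publish $P$. Otherwise set $P\leftarrow P\setminus I$ and return to step 2.

It makes at most $n+1$ draws. For $R=1$, a draw under the simulation rule requires running each strategy once. The work is then polynomial in $n$, $|\mathcal A|$, and the running time of a strategy.

**Theorem 3.** *Let $\ell\ge\ln n$. For every attacker, Algorithm 2 with suitable parameters is admissible and guarantees, for an absolute constant $c_0$,*
$$\mathbb E\,G\le c_0^R\Big(\frac{\alpha B}{\beta}+\frac{\ell\ln n}{\rho}\Big)\Big(\frac{\ln^2n}{\rho}\Big)^{R-1}.$$

Theorems 2 and 3 are proved in Appendices A and B.

## 5 LOWER BOUNDS

The factor $1/\rho$ per round in Theorem 1 cannot be avoided.

**Theorem 4.** *There is an absolute constant $c>0$ such that, whenever $\rho\le\beta\le1/10$, $\alpha n\ge1$, and $\ell\ge\ln n$,*
$$V_R\ge c^R\min\Big\{D,\ \Big(\frac{\alpha B}{\beta}+\frac{\ell}{\rho\ln n}\Big)\Big(\frac1{\rho\ln n}\Big)^{R-1}\Big\}.$$

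In this range, Theorems 1 and 4 determine $V_R$ within a factor $(O(\ln n))^{2R-1}$.

To prove Theorem 4, we exhibit an attacker and a distribution on $S$ that together defeat every admissible publisher. The two summands can be treated separately, at the cost of a factor $2$. We write $x\gtrsim y$ if $x\ge c^Ry$ for an absolute constant $c>0$. Whenever two runs of the publisher are compared, they use the same coins.

We need two lemmas.

**Lemma 4.** *Theorem 4 holds for $R=1$.*

*Proof.* Take $M$ disjoint blocks of $w$ entities each, where $Mw\ge2(\rho w+\beta)n$. Let $S$ be the union of $m\le M/4$ distinct random blocks, where $mw\le\alpha n$. We claim that
$$\mathbb E\,s(P)\ge mw/3. \tag{3}$$

Delete one of the $m$ blocks from $S$ to obtain $S^0$. Given $S^0$, the deleted block is uniform among at least $3M/4$ blocks. Call an entity *lost* if the run on $S^0$ suppresses it or labels anything in its block. In expectation, at most $(\beta+\rho w)n\le Mw/2$ entities are lost, so at most $2w/3$ are lost in the deleted block. If an entity of that block is not lost, then the runs on $S$ and $S^0$ coincide and publish it. This proves (3).

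For the first summand, take $w=1$, $m=\lceil\alpha n/8\rceil$, and $M=\max\{\lceil4\beta n\rceil,B,4m\}\le n$. Arrange the $M$ entities in a cycle. For each of the $M\le e^\ell$ arcs of length $B$, include a strategy that inspects its published part. The best arc gains at least $s(P)B/M$. By (3),
$$V_1\ge\frac{mB}{3M}\gtrsim\min\{D,\alpha B/\beta\}.$$

For the second summand, let $D'=\lceil D/8\rceil\le\min\{D,n/4\}$ and $r=\lfloor\ell/\ln n\rfloor$. Take
$$w=\min\{D',\lfloor1/(10\rho)\rfloor\},\qquad m=\min\{r,\lfloor D'/w\rfloor\},\qquad M=\lfloor n/w\rfloor .$$
Then $Mw\ge n/2\ge2(\rho w+\beta)n$ and $4m\le M$. For each set of $m$ blocks, include a strategy that inspects their published parts. There are at most $n^r\le e^\ell$ strategies, and each inspects at most $mw\le B$ entities. By (3), $V_1\ge mw/3\gtrsim\min\{D,r/\rho\}$. □

**Lemma 5.** *For every integer $k\ge1$ there is a linear map $\mathrm{Enc}_k:\mathbb F_2^k\times\mathbb F_2^k\to\mathbb F_2^{40k}$ such that*

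1) *the values of any $4k$ coordinates of $\mathrm{Enc}_k(u,z)$ leave at most $2^{20}$ possibilities for $(u,z)$, and*

2) *for fixed $u$ and uniform $z$, any $k/25$ or fewer coordinates are independent uniform bits.*

*Proof.* Choose the matrix uniformly at random. Property 1) fails only if the images of $21$ linearly independent inputs vanish on a common set of $4k$ coordinates. This has probability at most $2^{40k}\,2^{42k}\,2^{-84k}\le1/4$.

Property 2) fails only if some nonempty set of at most $k/25$ rows sums to zero on the $z$ columns. With $H_2$ denoting binary entropy, there are at most $2^{40kH_2(0.001)}\le2^{k/2}$ such sets. Each sums to zero with probability $2^{-k}$. The total failure probability is at most $1/4+2^{-1/2}<1$. □

The idea of the construction is that a block of about $1/\rho$ entities can escape labeling, and its pattern of identifiers can encode the addresses of about $1/(\rho\ln n)$ further blocks.

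*Proof of Theorem 4.* Let $R\ge2$ and $D_0=2^{-30R}D$. If $\rho\ln n>10^{-6}$, Lemma 4 already gives the claim. If $D_0<R/\rho$, it gives $V_R\gtrsim\min\{D,1/\rho\}\gtrsim D$. So assume that
$$\rho\ln n\le10^{-6}\qquad\text{and}\qquad D_0\ge R/\rho .$$

**Step 1: a hidden forest.** Put
$$k=\lfloor1/(4000\rho)\rfloor,\qquad w=40k,\qquad\gamma=\lceil\log_2n\rceil,\qquad d=\lfloor k/\gamma\rfloor .$$
Then $\rho w\le1/100$, $w=\Omega(1/\rho)$, and $d=\Omega(1/(\rho\ln n))$, with $d\ge1$. Set aside $M=\lfloor n/(2w)\rfloor\ge0.49\,n/w$ disjoint blocks of $w$ entities. Each has a $\gamma$-bit address.

Given $r\ge1$ and $1\le j\le R$, fix a forest with at most $r$ roots, at most $d$ children per node, and
$$f=\min\{rd^{\,j-1},\lfloor D_0/(Rw)\rfloor\}\ge1$$
leaves, all at depth $j$. Roots have depth $1$. The number $m$ of nodes is at most $Rf$, so $mw\le D_0$ and $m\le M/100$. Also,
$$fw\gtrsim\min\Big\{D,\ \frac r\rho(\rho\ln n)^{-(j-1)}\Big\}. \tag{4}$$

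Assign the nodes to distinct uniformly random blocks. A leaf's block is entirely sensitive. An internal node's block has sensitivity pattern $\mathrm{Enc}_k(u,0)$, where $u$ lists its children's addresses, padded with zeros. Unassigned blocks contain nothing sensitive.

Suppose that a strategy has at most $2^{20}$ candidate addresses for each root. It then explores one level per round. It inspects the published part of each candidate block. If at least $w/10$ entities of that block are published, it lists the at most $2^{20}$ decodings, which supply candidates for the children. In both uses below, a node has at most $2^{20R}$ candidates. The exploration thus costs at most $2^{20R}mw\le B/2$ inspections.

Call a block *bad* in a run if the publisher labels any of it or suppresses more than $0.9w$ of it. On any input with at most $\alpha n$ sensitive entities, the expected number of bad blocks is at most
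$$\rho n+\frac{\beta n}{0.9w}\le\Big(\frac1{100}+\frac19\Big)\frac nw\le\frac M4 .$$
By Markov's inequality,
$$\Pr[\text{more than }5M/6\text{ blocks are bad}]\le0.3. \tag{5}$$
If a root's true address is a candidate and no block on a path from that root to a leaf is bad, the strategy finds at least $w/10$ identifiers in the leaf.

**Step 2: the second summand.** Take $r=\lfloor\ell/\ln n\rfloor$ and $j=R$, and let nothing outside the forest be sensitive. Include one strategy for each assignment of addresses to the roots. There are at most $n^r\le e^\ell$ of them.

Fix a leaf. Form $S^0$ by making the $j$ blocks on its path entirely non-sensitive. Children of nodes off the path are also off the path, so $S^0$ depends only on the addresses of nodes off the path. Given these addresses and the publisher's coins, the path occupies uniformly random distinct blocks among those left.

Suppose that at most $5M/6$ blocks are bad in the run on $S^0$. Then each successive node of the path avoids them with conditional probability at least $1/6-1/100>1/7$. By (5), the whole path avoids them with probability at least $0.7\cdot7^{-j}$. In that event the publisher labels nothing on the path, so its run on $S$ is the same.

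Summing over leaves gives $V_R\ge0.7\cdot7^{-R}fw/10$. With (4), this is the required bound for the second summand.

**Step 3: storing the roots among decoys.** For the first summand, we may assume $\alpha B/\beta\ge10^{10}/\rho$, since otherwise Step 2 suffices. The attacker will now spend its first round reading the root addresses. Put
$$k'=\lfloor10^{-10}\min\{D,\alpha B/\beta\}\rfloor,\qquad t=40k',\qquad N=\Big\lfloor\frac{\alpha n}{100t}\Big\rfloor,\qquad q=\Big\lceil\frac{\max\{2.4\beta,10^5\rho\}\,n}{Nt}\Big\rceil .$$
Our assumptions give $k'\ge\gamma$ and $\alpha n/200\le Nt\le\alpha n/100$. Use the forest with $r=\lfloor k'/\gamma\rfloor$ and $j=R-1$.

Outside the blocks, form $N$ *regions*. Each region has $t$ *windows*, each window has $q$ *cells*, and each cell has two entities. They fit, because $Ntq\le0.24n+0.01n=n/4$. Since $\rho\le\beta$, the size of a region is
$$2tq\le4\cdot10^7\,t\beta/\alpha+2t\le B/2 .$$

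To write a bit in a window, *mark* one of its cells uniformly at random. Make the first or second entity of that cell sensitive according to the bit, and leave the rest of the window non-sensitive.

Choose one *special* region uniformly at random. In it, write $\mathrm{Enc}_{k'}(u,z)$, where $u$ is the padded list of root addresses and $z$ is uniform. In all other regions, write independent uniform bits. Nothing else outside the forest is sensitive, so $|S|\le Nt+mw\le\alpha n$.

The attacker has one strategy for each of the $N\le e^\ell$ regions. The strategy inspects the published part of its region. If it sees at least $t/10$ bits, it lists the at most $2^{20}$ possible values of $u$ and explores the forest. It uses $R$ rounds and at most $B$ inspections.

**Step 4: the publisher misses the special region.** Say that a cell is *labeled* if either of its entities is labeled, and *hit* if either is suppressed. Fix a leaf. Let $\mathcal E$ be the event that

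- (i) at most $t/1000$ marked cells of the special region are labeled;
- (ii) at most $0.9t$ of them are hit; and
- (iii) no block on the leaf's path is bad.

On $\mathcal E$, the strategy for the special region finds at least $w/10$ identifiers in the leaf.

Define a *null experiment* by making the path's blocks non-sensitive and writing independent uniform bits in the special region. The event $\mathcal E$ has the same probability in both experiments. To see this, fix the coins, all addresses, the marked cells, the choice of special region, and the bits in the other regions. A publisher transcript that satisfies $\mathcal E$ reads nothing on the path and depends on at most $t/1000=k'/25$ special bits. By part 2) of Lemma 5, it is equally likely in the two experiments.

We now work in the null experiment. Consider one window, and fix the coins and everything outside it. Suppose that, with the window blank, the publisher would label $i$ of its cells and hit $i'$ others. The actual run agrees with the blank run until it labels the marked cell. The marked cell is therefore labeled with probability $i/q$ and hit with probability at most $(i+i')/q$.

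Let $x$ and $y$ be the expected numbers of cells of this window that the actual run labels and hits. Then
$$x\ge\sum_{h=1}^{i}\frac{q-h+1}{q}\ge\frac i2,\qquad y\ge i'\Big(1-\frac iq\Big)\ge i'-i .$$
So the two probabilities are at most $2x/q$ and $(y+4x)/q$.

The choice of special region is independent of the null run. Summing over windows and using admissibility, the expected fractions of its marked cells that are labeled and hit are at most
$$\frac{2\rho n}{Ntq}\le2\cdot10^{-5}\qquad\text{and}\qquad\frac{(\beta+4\rho)n}{Ntq}\le0.42 .$$
Thus (i) fails with probability at most $0.02$, and (ii) with probability at most $0.47$. By (5), with probability at least $0.2$, both hold and at most $5M/6$ blocks are bad.

None of these events involves the addresses on the path. Exposing those addresses as in Step 2 gives $\Pr[\mathcal E]\ge0.2\cdot7^{-j}$, and so $V_R\gtrsim fw$. Finally, $r=\Omega(\min\{D,\alpha B/\beta\}/\ln n)$ and $\rho\ln n\le1$, so (4) yields
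$$V_R\gtrsim\min\Big\{D,\ \frac{\alpha B}{\beta}(\rho\ln n)^{-(R-1)}\Big\}. \qquad\square$$

**Example 1.** Let $\alpha n=B=\sqrt n$, $\beta=1/10$, $\ell=\ln n$, and $\rho=n^{-1/10}$. Then $V_R=\widetilde\Theta(n^{R/10})$ for $R\le5$. A one-round attacker can be held to a vanishing share of the identifiers. With the same budget and five rounds, some attacker finds a constant share against every admissible publisher.

Retraining within a small known class cannot cause this growth. Suppose that each round only selects one of $e^\ell$ classifiers and a batch size. The whole inspected set is then one of $(e^\ell(B+1))^R$ functions of $P$, so (2) applies with $R(\ell+\ln(B+1))$ in place of $\ell$. The common hypothesis class assumed in [1] thus makes the difference between linear and exponential dependence on $R$.

## 6 CONCLUSION

We determined the value of the sanitization game up to logarithmic factors, for any fixed number of rounds. In the worst case, adaptive labeling saves the publisher at most logarithmic factors, while each adaptive round multiplies the attacker's gain by about $1/\rho$.

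The lower bound uses artificial corpora and small constants, and we make no empirical claim about natural text. It remains open to close the logarithmic gap, to settle the range $\rho>\beta$, and to find an efficient publisher for more than one round.

## APPENDIX A: PROOF OF THEOREM 2

*Proof.* Put
$$\Lambda=\ln(e+\alpha B/\beta),\qquad K=6\Lambda/\beta,\qquad\ell'=\ell+2\ln(n+1),\qquad\nu=\frac{\ell'n}{KB}.$$
Use the simulation rule with $\kappa=1/(n+1)$, the price $b=\ell'/B$, and the penalty $\varphi(y)=\nu\ln(1+y/\nu)$. Note that $\ell'>2$.

By part 2) of Lemma 1 and the concavity of $\varphi$,
$$\mathbb E|X\setminus P|\le\frac nK\ln(1+\alpha KB)+\frac{B}{\ell'n}.$$
We have $\ln(1+\alpha KB)\le\ln(6\Lambda)+\Lambda\le3\Lambda$, so the first term is at most $\beta n/2$. The second is at most $1/2\le\beta n/2$. The publisher is therefore admissible.

Let $I$ be the set inspected by the best strategy, with ties broken in a fixed order. For fixed $S$, it is a function of $P$. With probability at least $1-1/n$, the sum in part 1) of Lemma 1 is at most $n$. In that event, concavity and Lemma 3 give
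$$\frac{|Y\cap I|}{1+|Y\cap P|/\nu}\le\varphi(|Y\cap P|)-\varphi(|Y\cap(P\setminus I)|)\le bB+\ell'=2\ell' .$$
Since $|Y\cap I|\le n$ always,
$$\mathbb E|Y\cap I|\le2\ell'\big(1+\mathbb E|Y\cap P|/\nu\big)+1. \tag{6}$$

Fix $x\in S$. Adding $x$ to $Y$ multiplies the unnormalized weight of each path that publishes $x$ by a factor in $[1/e,1]$, and leaves the other weights unchanged. Hence
$$\Pr[x\in P\mid x\in Y]\le\Pr[x\in P],\qquad\Pr[x\in I\mid x\in Y]\ge\Pr[x\in I]/e .$$
Summing over $x$ gives $\mathbb E|Y\cap P|\le\rho\,\mathbb E\,s(P)$ and $\mathbb E|Y\cap I|\ge(\rho/e)\,\mathbb E\,G$. Substituting into (6),
$$\mathbb E\,G\le2eK\,\frac Bn\,\mathbb E\,s(P)+\frac{e(2\ell'+1)}{\rho}.$$
To finish, use $U\ge Bs(P)/n$, $12e<33$, and $e(2\ell'+1)\le7\ell'$. □

## APPENDIX B: PROOF OF THEOREM 3

*Proof.* Use the simulation rule with $\kappa=1/n$, and take
$$a=\ln(1+1/\ln n)\ge\frac1{2\ln n},\qquad b=\frac{a\rho\alpha n+1}{\beta n}.$$
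Let $Z(P)\ge1$ be the total weight of the options at $P$.

*Admissibility.* Treat *stop* as $I=\emptyset$. At each draw, the conditional mean of $e^{b|I|-a|Y\cap I|}$ is at most $1+1/n$, and it equals $1$ if $P$ is empty. At most $n$ draws are made with $P$ nonempty. Hence the output satisfies $\mathbb E\,e^{b|X\setminus P|-a|Y\setminus P|}\le e$. Jensen's inequality gives $\mathbb E|X\setminus P|\le\beta n$.

*Sample counts.* As before, we may assume $B\le\beta n$. A draw stops with probability $1/Z(P)$, and there are at most $n+1$ draws. The final set therefore satisfies $\mathbb E\,Z(P)\le n+1$.

Define $J_j$ and $g_j$ for the best strategy, with ties broken in a fixed order. We have $Z(P)\ge\pi(J_j\mid P)e^{a|Y\cap J_j|-bB}$, even if $J_j$ is empty. Lemma 3 and Jensen's inequality give
$$a\,\mathbb E|Y\cap J_j|\le a\rho\frac{\alpha B}{\beta}+1+\ell+\ln\big(eRn(n+1)\big)+\ln B\cdot\mathbb E\,g_{j-1}. \tag{7}$$

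*True counts.* Fix $x\in S$ and a sample $Y$ not containing $x$. Let $p_i$ be the conditional probability, under $Y$, that draw $i$ removes $x$. Consider a run that publishes $x$. Adding $x$ to $Y$ leaves the weights of the options drawn unchanged and multiplies the $i$th normalizer by $1+p_i/\ln n$. The probability of the run is thus multiplied by a factor between $\exp(-\sum_ip_i/\ln n)$ and $1$.

Since $(1-p)e^p\le1$, the process that equals $\exp(\sum_ip_i)$ while $x$ remains, and $0$ afterward, is a supermartingale. So with probability at most $1/n$, $x$ is published and $\sum_ip_i>\ln n$. Because $J_j\subseteq P$ is a function of $P$,
$$\Pr[x\in J_j\mid x\notin Y]\ \ge\ \Pr[x\in J_j\mid x\in Y]\ \ge\ \frac1e\Big(\Pr[x\in J_j\mid x\notin Y]-\frac1n\Big).$$
The first inequality shows that $\Pr[x\in J_j\mid x\notin Y]\ge\Pr[x\in J_j]$. Summing the second over $x\in S$ then gives
$$\mathbb E\,g_j\le\frac e\rho\,\mathbb E|Y\cap J_j|+1 .$$
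Combining this with (7) and $\ell\ge\ln n$,
$$\mathbb E\,g_j\le e\frac{\alpha B}{\beta}+O\Big(\frac{(\ell+\ln R)\ln n}{\rho}\Big)+\frac{2e\ln^2n}{\rho}\,\mathbb E\,g_{j-1}.$$
Unrolling from $g_0=0$ proves the theorem. □
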